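# An Amdahl Law for the Optimal Task-Failure Exponent in Heavily Loaded Status-Driven Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-first networking (CFN), an access point (AP) chooses a server for each task from status reports that are already old. We determine, on a logarithmic scale, the smallest task-failure probability that any policy can achieve. The system has $N$ identical bufferless servers with $C$ threads each, Poisson arrivals at load $\rho<1$, a continuous service-time distribution with finite mean, and a constant downlink delay. The main result concerns heavy load, where $\rho\to1$ and $C(1-\rho)^2\gg\log(NC)$. If status has age $h>0$ when a task reaches its server, the optimally controlled servers perform like $N/(1+(N-1)V(h))$ perfectly pooled ones, for an explicit function $V$. This is Amdahl's law, with staleness setting the serial fraction. We prove a general form for stationary random ages that are independent of the workload and bounded away from zero. For constant age, we also find the exact exponent at every fixed load except at most one, when $C,N\to\infty$ and $\log N=o(C)$. Over lossless links with constant delay, an event-triggered protocol attains both optimal exponents with at most $2/C$ messages per server per mean service time, on average.

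## I. Introduction

Edge clusters and other offloading systems operate in a loop. Servers report their free capacity, an AP routes tasks according to the reports, and the tasks change the capacity being reported. Reports and tasks both take time to travel. A task can therefore be rejected by a full server while threads are idle elsewhere.

Age of Information (AoI) measures how old a report is [2]. An operator needs to know what that age costs in failed tasks. Qi, Liu, Wang, Dong and Yu [1] raised this question for CFN. They gave an approximate formula and bounds for one Erlang-loss server under one forwarding rule, and left multiple servers for future work.

Status is useful mainly because it lets the AP choose among servers. Moreover, the analysis of one rule cannot separate the failures forced by staleness from those caused by the rule. We therefore study the minimum failure probability $P^*_{\rm fail}$ over all policies for $N$ servers.

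Take the mean service time as the time unit, and let $\bar G$ be the service-time tail. Let $H_i$ be the age of server $i$'s status at the moment a forwarded task lands. Define

$$
V(h)=\int_0^\infty \bar G(u)\Big(1-\frac{\bar G(u)}{\bar G(u-h)}\Big)du,
\qquad
N_{\rm eff}(H)=\frac{N^2}{N+\sum_{i\ne l}\sqrt{V(H_i)V(H_l)}},
\tag{1}
$$

where the sum is over ordered pairs. Put $\kappa=C(1-\rho)^2/2$. Under the assumptions of Section III, if $\rho\to1$ and $\log(NC)=o(\kappa)$, we prove

$$
\log P^*_{\rm fail}\sim\log\mathbb E\big[e^{-\kappa N_{\rm eff}(H)}\big].
$$

In this regime, the Erlang-B formula gives $n$ perfectly pooled servers a failure probability of $e^{-n\kappa(1+o(1))}$. Thus $N_{\rm eff}$ counts the servers that stale status can effectively pool. For equal ages it has the form of Amdahl's speedup [3] and never exceeds $1/V(h)$. For exponential service and small $h$, this cap is about the mean service time divided by the age.

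The contributions are as follows.

- We prove this heavy-load law, with a converse for all policies and an explicit policy attaining it (Theorem 3). With sufficiently many servers and independent ages, it identifies $\sqrt{V(h)}$ as the age penalty that governs task failure (Corollary 1).
- For constant age, fixed noncritical load, and $C,N\to\infty$ with $\log N=o(C)$, we determine the optimal failure exponent exactly (Theorem 2).
- For constant age, we give a closed-form guarantee for every $N$ and $C$. Over lossless links, a protocol with vanishing message rate attains the optimal exponents in both regimes (Theorems 1–3).

## II. Related Work

The closed form in [1] treats the forwarded stream as Poisson, and treats forwarding and admission as independent. We use neither approximation. Later CFN work designs decision-oriented update schemes [4]. Bond and Khilji [5] obtain an exact admission frontier for a delayed binary capacity process that admissions do not affect. Sampling has also been optimized for prescribed nonlinear age penalties [6]. Here the penalty is derived from task failures.

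In queueing theory, old information can cause herding [7], and optimal routing with delayed information was posed as an open problem in [8]. The closest analyses concern single-server queues with buffers. Atar and Lipshutz [9] derive diffusion limits for routing to the shortest estimated queue, in which the estimates are balanced but the true queues need not be. He, Yang and Yu [10] obtain complete pooling when delays are short on the heavy-traffic time scale. Message and memory requirements are studied in [11], [12]. These works do not quantify the best partial pooling possible under staleness. To our knowledge, the optimal failure exponent of loss servers with stale status has not been determined before.

Several of our ingredients are established. Prediction of infinite-server occupancy from elapsed service times appears in Duffield and Whitt [13] and Whitt [14]. The value $V(\infty)$ is the heavy-traffic peakedness of deterministic arrivals [15]. The index in Theorem 1 is an effective bandwidth [16]. The idea of reporting only when the dispatcher's prediction is wrong comes from Mendelson and Kuang [12]. The converses use the classical ladder-epoch and Choquet–Deny arguments [17]. Their new role is to show that no adaptive policy can arrange tasks so as to escape the uncertainty caused by staleness.

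## III. System Model and Problem Formulation

### A. System Model

There are $N$ servers, each with $C$ threads and no buffer. The system starts empty and operates in four stages.

1. *Reporting.* Servers send time-stamped status packets to the AP.
2. *Arrival.* Tasks reach the AP as a Poisson process of rate $\lambda=N\rho C$, with $0<\rho<1$.
3. *Forwarding.* The AP immediately drops each task or sends it to one server. The downlink delay is a common constant $F$.
4. *Execution.* A forwarded task takes an idle thread if there is one. Blocked and dropped tasks fail.

Service times $S_j$ are i.i.d., independent of the arrivals, and not known in advance. Their distribution is continuous on $(0,\infty)$ with mean $1$. Write $\bar G(u)=\Pr\{S>u\}$, so that $\bar G(u)=1$ on $[-\infty,0]$.

### B. System Dynamics and Problem Formulation

***Status side.*** Let $t_j>0$ be the time at which task $j$ lands at a server, or would land if forwarded. When routing a task that lands at $t$, the AP can know the history of server $i$ only up to time $t-H_i(t)$. Following [1], we call $H_i(t)$ the *holding window*.

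We assume that $H=(H_1,\dots,H_N)$ is a measurable stationary process, independent of the arrivals and service times. We also assume that $t-H_i(t)$ is nondecreasing and that $H_i(t)\in[h_0,\infty]$ for a fixed $h_0>0$. Windows may be dependent across servers.

For a state-independent update schedule with random uplink delays or losses, $H_i$ is the AoI plus $F$. For a constant uplink delay $D$, the choice $H_i\equiv h=D+F$ covers all update rules, including state-dependent ones. The choice $H_i\equiv\infty$ means that there is no status.

***Task side.*** A *policy* gives task $j$ a label $i(j)\in\{1,\dots,N\}$ and decides whether to forward it to that server. Dropped tasks keep their labels. The decision may be any measurable function of an independent random seed, the process $H$, the times $t_1,\dots,t_j$, earlier labels and decisions, and the censored service times

$$
\min\{S_l,\ (t_j-t_l-H_{i(l)}(t_j))^+\},\qquad l<j.
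\tag{2}
$$

These data determine everything the servers could have reported.

*Remark 1.* The service time of a failed task has no physical effect, so it can be simulated. A server draws a timer for each blocked task and reports that task as present until the timer expires. The policies constructed below need at most the reported lists of present tasks and the current windows.

***Age functions.*** With the convention $0/0=0$, put

$$
r_h(u)=\frac{\bar G(u)}{\bar G(u-h)},\qquad w_h(u)=\bar G(u)(1-r_h(u)).
$$

Then $V(h)=\int_0^\infty w_h(u)du$. The function $w_h(u)$ is jointly continuous on $[0,\infty]\times[0,\infty)$, nondecreasing in $h$, and bounded by $\bar G(u)$. Hence $V$ is continuous, nondecreasing and at most $1$.

For $h>0$, $w_h$ is positive at the smallest median of $S$. Therefore $v_0:=V(h_0)>0$, and

$$
1\le N_{\rm eff}\le\min\{N,1/v_0\}.
\tag{3}
$$

**Problem (Optimal task-success probability).** Let $N_{\rm fail}(T)$ count the failed tasks with $t_j\le T$, and set

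$$
P_{\rm fail}=1-P_{\rm succ}=\limsup_{T\to\infty}\frac{\mathbb E N_{\rm fail}(T)}{\lambda T}.
$$

Determine $P^*_{\rm fail}$, the infimum over all policies.

In asymptotic statements, $C\to\infty$ while $\bar G$ and $h_0$ are fixed. The quantities $N$, $\rho$ and the law of $H$ may depend on $C$. The *heavy-load regime* is

$$
\rho\to1,\qquad \log(NC)=o(\kappa),\qquad\text{where }\kappa=C(1-\rho)^2/2.
\tag{4}
$$

## IV. Dynamic Analyses

### A. Conditional Occupancy and Task Failures

Call task $j$ *alive* at $t$ if $t_j<t<t_j+S_j$, whether or not it failed. Let $X_i(t)$ count the alive tasks with label $i$. Under every policy, $X(t)=\sum_iX_i(t)$ is independent of $H$ and Poisson with mean

$$
m=\lambda\int_0^t\bar G(u)du\le\lambda .
$$

Fix $t$ and write $u_j=t-t_j$. Let $\mathcal G_t$ be the information available for routing a task that lands at $t$.

**Lemma 1.** Given $\mathcal G_t$, the tasks with $t_j<t$ are alive at $t$ independently, with probabilities

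$$
p_j=\mathbf 1\{S_j>u_j-h_j\}\,r_{h_j}(u_j),\qquad h_j=H_{i(j)}(t).
$$

*Proof.* Fix the seed, $H$, the arrival times, and a candidate sequence of labels and decisions. Put $c_j=(u_j-h_j)^+$. Since $s-H_i(s)$ is nondecreasing, the event that the policy produces this sequence is determined by the variables $\min\{S_j,c_j\}$. Given these variables and this event, the $S_j$ are therefore independent. Each has its original law conditioned on $\min\{S_j,c_j\}$, which gives the formula. ∎

Let $k(p,\theta)=\log(1+p(e^\theta-1))$. The conditional mean, variance and log-moment-generating function of $X_i(t)$ are

$$
M_i=\sum p_j,\qquad \sigma_i^2=\sum p_j(1-p_j),\qquad \Lambda_i(\theta)=\sum k(p_j,\theta),
$$

with sums over the earlier tasks labelled $i$. Write $M=\sum_iM_i$ and $\Lambda=\sum_i\Lambda_i$.

For $\theta\ge0$, $\partial_\theta^2k$ lies between $e^{-\theta}p(1-p)$ and $e^{\theta}p(1-p)$. Thus, uniformly in $p$ as $\theta\downarrow0$,

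$$
k=\theta p+\tfrac12\theta^2p(1-p)(1+O(\theta)),\qquad
\partial_\theta k=p+\theta p(1-p)(1+O(\theta)).
\tag{5}
$$

**Lemma 2.**

(a) If a policy never drops tasks, and sends a task landing at $t$ to server $I(t)$, then
$$P_{\rm fail}\le\limsup_{t\to\infty}\Pr\{X_{I(t)}(t)\ge C\}.$$

(b) Let $\mathcal O_{t,L}$ be the event that $X_i(s)>C$ for some $i$ and some $s\in[t-L,t]$. For every policy and $L\ge0$,
$$
\lambda(1+L)P_{\rm fail}\ge\limsup_{T\to\infty}\frac1T\int_0^T\Pr(\mathcal O_{t,L})\,dt .
$$

*Proof.* The true occupancy of server $i$ is at most $X_i(t)$. Part (a) follows because Poisson arrivals see time averages (PASTA).

If $X_i(s)>C$, one of the tasks counted has failed. Hence on $\mathcal O_{t,L}$ we have $t\in(t_j,t_j+S_j+L)$ for some failed task $j$. The time $t_j$ and the failure of $j$ are jointly independent of $S_j$. The integral in (b) is therefore at most $(1+L)\mathbb EN_{\rm fail}(T)$. ∎

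### B. Concentration under Adaptive Forwarding

**Lemma 3.** Fix $t$, $i$ and a measurable function $f(u,S)\in[0,1]$, which may depend on $H$. Let $\bar f(u)$ be its mean over $S$. Put $A=\sum f(u_j,S_j)$ and $\bar A=\sum\bar f(u_j)$, summing over tasks with $t_j<t$ and label $i$. For every policy, $\delta\in(0,1]$ and $x>0$,

$$
\Pr\{|A-\bar A|>\delta\bar A+x\mid H\}\le2e^{-\delta x}.
$$

*Proof.* Condition on the seed, $H$ and the arrival times. Reveal $S_1,S_2,\dots$ in order. Each label is determined before the corresponding service time is revealed. Since $e^{\pm\delta f}\le1\pm\delta f+\delta^2f$, the partial sums make $\exp(\pm\delta(A-\bar A)-\delta^2\bar A)$ a supermartingale. Apply Markov's inequality. ∎

### C. Residual Variance under Heavy Load

A policy might try to lower $\sigma_i$ by controlling the ages of the tasks at server $i$. We show that nearly full servers leave no room for this. Put

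$$g_s(u)=\bar G(u-s)\mathbf 1\{u>s\},$$

and write $a(f)=\int f\,da$ for a measure $a$.

**Lemma 4.** For each $n$, let $a_{n,1},\dots,a_{n,N_n}$ be finite measures on $(0,\infty)$. Suppose that for every rational $s\ge0$,

$$
\limsup_n\max_i a_{n,i}(g_s)\le1,\qquad \frac1{N_n}\sum_ia_{n,i}((0,s])\to s .
$$

Then
$$\frac1{N_n}\sum_i\sup_{h\in[0,\infty]}|a_{n,i}(w_h)-V(h)|\to0.$$

*Proof.* Let $\alpha_n$ be a uniformly chosen member of the $n$th family, viewed as a random measure on $[0,\infty)$. Choose a rational $\eta>0$ with $\bar G(\eta)\ge1/2$. Since $\mathbf 1_{(s,s+\eta]}\le2g_s$, the $\alpha_n$ are uniformly bounded on each compact set. They are therefore tight in the vague topology. Let $\alpha$ be a subsequential limit in distribution. By bounded convergence, $\mathbb E\alpha$ is Lebesgue measure.

The function $g_s(u)$ is lower semicontinuous in each variable. Hence, almost surely, $\alpha(g_s)\le1$ for all rational $s\ge0$, and then for all $s\ge0$ by Fatou's lemma. But $\mathbb E\alpha(g_s)=\int_0^\infty\bar G=1$. So, almost surely, $\alpha(g_s)=1$ for almost every $s$.

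Fix such an $\alpha$ and $\varphi\in C_c^1(0,\infty)$. Put $f(s)=\int\varphi(u-s)\alpha(du)$ for $s\ge0$. Because $\alpha((s,s+\eta])\le2$, both $f$ and $f'$ are bounded. By Fubini's theorem,

$$
\int_0^\infty\bar G(v)f(s+v)dv=\int\varphi(x)\alpha(g_{s+x})dx=\int\varphi .
\tag{6}
$$

Differentiating in $s$ gives $f(s)=\mathbb Ef(s+S)$. Thus $f(s+S_1+\dots+S_l)$ is a bounded martingale in $l$. Its limit is constant by the Hewitt–Savage zero–one law, so $f(s+S_1)=f(s)$ almost surely.

Every point of the support of $S$ is therefore a period of $f$, and so is every positive difference of such points. A continuous distribution has arbitrarily close support points, so $f$ is constant. By (6), $\alpha(\varphi)=\int\varphi$. Also $\alpha(\{0\})=0$ almost surely. Hence $\alpha_n$ converges in probability to Lebesgue measure.

Let $\chi:[0,\infty)\to[0,1]$ be continuous with compact support. The family $\{w_h\chi\}$ is compact in the supremum norm. Thus $\alpha_n(w_h\chi)\to\int w_h\chi$ in probability, uniformly in $h$. For the remainder,

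$$
\alpha_n(w_h(1-\chi))\le\alpha_n(g_0)-\alpha_n(\bar G\chi)\le1-\int_0^\infty\bar G\chi+o_P(1).
$$

Letting $\chi\uparrow1$ shows that $\sup_h|\alpha_n(w_h)-V(h)|\to0$ in probability. This variable is bounded, so its mean also tends to zero. ∎

Now assume (4). Call an event *negligible* if its probability given $H$ is at most $e^{-\omega_C\kappa}$, where $\omega_C\to\infty$ does not depend on $H$, $t$ or the policy.

Put $\xi=\sqrt{1-\rho}$. Since $\xi^2C/\kappa\to\infty$, any bound of the form $(NC)^{O(1)}e^{-\xi^2C/5}$ is negligible. Define

$$
\mathcal S=\{l/l':\ l,l'\in\mathbb Z,\ 0\le l\le C,\ 1\le l'\le C\},
$$
$$
\mathcal B_t=\{X_i(t-s)\le(1+3\xi)C\text{ for all }i\text{ and all }s\in\mathcal S\}.
$$

**Lemma 5.** Under (4), there are constants $\varepsilon_C\to0$ such that, for every policy and $t>C$, the event $\mathcal B_t\setminus\mathcal R_t$ is negligible, where

$$
\mathcal R_t=\Big\{\frac1N\sum_i\Big|\frac{\sigma_i^2}{C}-V(H_i(t))\Big|\le\varepsilon_C\Big\}\in\mathcal G_t .
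$$

*Proof.* Let $a_i$ put mass $1/C$ at $u_j$ for each earlier task labelled $i$. Apply Lemma 3 with $\delta=\xi$ and $x=\xi C$ to the functions

$$\mathbf 1\{s<u<s+S\}\quad\text{and}\quad\mathbf 1\{S>u-h\}r_h(u)(1-r_h(u)),\qquad h=H_i(t).$$

Their means are $g_s$ and $w_h\le g_0$. Apply also the Poisson Chernoff bound to the total arrival counts. Outside a negligible event, for all $i$ and $s\in\mathcal S$,

$$
|X_i(t-s)/C-a_i(g_s)|\le\xi a_i(g_s)+\xi,
$$
$$
|\sigma_i^2/C-a_i(w_{H_i(t)})|\le\xi a_i(g_0)+\xi,
$$
$$
\Big|N^{-1}\sum_ia_i((0,s])-\rho s\Big|\le\xi(s+1).
$$

Let $\varepsilon_C$ be the supremum of the average in $\mathcal R_t$ over all configurations satisfying these inequalities and $\mathcal B_t$. Every sequence of such configurations satisfies the hypotheses of Lemma 4. That lemma and the second inequality give $\varepsilon_C\to0$. ∎

## V. Two Boundaries

We first give an achievable bound for finite systems. We then prove matching upper and lower bounds in two regimes.

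### A. A Closed-Form Guarantee

For a constant window $h$, define

$$
\psi_\theta(u)=\bar G(u-h)\,k(r_h(u),\theta),\qquad \Psi(\theta)=\int_0^\infty\psi_\theta(u)du,
$$
$$
\Psi_N(\theta)=N\int_0^\infty\bar G(u-h)\big(e^{k(r_h(u),\theta)/N}-1\big)du .
$$

We have $\Psi_1(\theta)=e^\theta-1$, and $\Psi_N\downarrow\Psi$ as $N\to\infty$.

**Theorem 1.** Let $H_i\equiv h$ and $\theta>0$. The following hold for every $N$ and $C$.

(a) Sending each task to a server with the smallest $\Lambda_i(\theta)$ gives
$$
P_{\rm fail}\le\exp\{-C[\theta-\rho\Psi_N(\theta)]\}.
$$

(b) Suppose the links are lossless with constant total delay $h$. For each $\delta\in(0,1)$, there is a protocol with mean message rate at most $2Ce^{-\delta^2C}$ per server and
$$
P_{\rm fail}\le\exp\{-C[\theta-\rho\Psi_N(\theta)]+4\delta\theta C+e^\theta-1\}.
$$
For $C\ge2$ and $\delta=\sqrt{2\log C/C}$, the message rate is at most $2/C$.

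*Proof.* (a) The smallest index is at most the average. Chernoff's bound therefore gives

$$\Pr\{X_{I(t)}(t)\ge C\mid\mathcal G_t\}\le e^{\Lambda(\theta)/N-\theta C}.$$

With equal windows, $\Lambda(\theta)$ does not depend on the labels. It is a sum over the marked Poisson process $(t_j,S_j)$, so Campbell's exponential formula gives

$$
\mathbb Ee^{\Lambda(\theta)/N}\le e^{\rho C\Psi_N(\theta)}.
\tag{7}
$$

Apply Lemma 2(a).

(b) Divide time into slots $[\tau,\tau+1/C)$ and evaluate $\Lambda_i=\Lambda_i(\theta)$ at time $\tau$. The AP can compute $\bar\Lambda_i=\sum_{i(j)=i,\,t_j<\tau}\psi_\theta(\tau-t_j)$ without messages. Tasks of age at most $h$ contribute equally to $\Lambda_i$ and $\bar\Lambda_i$. Hence server $i$ knows $\Lambda_i-\bar\Lambda_i$ at time $\tau-h$. It sends this number at that time if and only if

$$
|\Lambda_i-\bar\Lambda_i|>\delta(\bar\Lambda_i+\theta C).
$$

Lemma 3, applied to $\Lambda_i/\theta$, bounds the probability of a message by $2e^{-\delta^2C}$. There are $C$ slots per unit time, which gives the stated rate.

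The AP sets $\hat\Lambda_i=\Lambda_i$ if it receives a message, and $\hat\Lambda_i=\bar\Lambda_i$ otherwise. Let $\nu_i$ count the tasks already sent to $i$ in this slot. The AP chooses a server $I$ minimizing $\hat J_i=\hat\Lambda_i+\theta\nu_i+\theta C$.

Define $J_i$ in the same way using $\Lambda_i$. Then $|J_i-\hat J_i|\le\delta\hat J_i$. With $\gamma=(1-\delta)/(1+\delta)\ge1-2\delta$, it follows that $\gamma J_I\le N^{-1}\sum_iJ_i$.

We have $X_I(t)\le X_I(\tau)+\nu_I$. Let $q$ be the probability of $X_I(t)\ge C$ given $\mathcal G_\tau$ and the arrival times in the slot. Then $q\le e^{J_I-2\theta C}$, and so

$$
q\le q^\gamma\le\exp\Big\{\frac{\Lambda(\theta)}N+\frac\theta N\sum_i\nu_i-\theta C+4\delta\theta C\Big\}.
$$

The sum $\sum_i\nu_i$ is independent of $\Lambda(\theta)$ and Poisson with mean at most $N$. Its factor has expectation at most $\exp(N(e^{\theta/N}-1))\le\exp(e^\theta-1)$. Now use (7) and Lemma 2(a). ∎

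### B. Matching Boundaries at Fixed Load

Let $\ell=\int_0^\infty\bar G(u-h)\mathbf 1\{\bar G(u)>0\}du$. For unbounded service times, $\ell=1+h$.

**Theorem 2.** Fix $H_i\equiv h\in(0,\infty]$ and $\rho\in(0,1)$ with $\rho\ell\ne1$. If $C,N\to\infty$ and $\log N=o(C)$, then

$$
-\frac1C\log P^*_{\rm fail}\ \longrightarrow\ \mathcal E:=\sup_{\theta\ge0}\,[\theta-\rho\Psi(\theta)].
$$

The exponent is infinite if $\rho\ell<1$ and finite if $\rho\ell>1$. With suitable $\theta$, it is attained by the rule of Theorem 1(a), and by the protocol of Theorem 1(b) at message rate at most $2/C$.

*Proof.* For each fixed $\theta$, both policies achieve exponent at least $\theta-\rho\Psi(\theta)$. Letting $\theta$ run sufficiently slowly through a maximizing sequence achieves $\mathcal E$.

By monotone convergence, $\Psi(\theta)/\theta\uparrow\ell$. If $\rho\ell<1$, then $\mathcal E=\infty$ and we are done. If $\rho\ell>1$, then $\mathcal E<\infty$. In that case choose $\Theta$ with $\rho\Psi(\Theta)>\Theta$, and any $\varepsilon>0$ small enough that

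$$
\rho\Psi(\Theta)-\varepsilon>(1+\varepsilon)\Theta .
\tag{8}
$$

Choose $\rho'\in(0,\rho)$ and $L<\infty$ so that $\rho'\int_0^L\psi_\theta\ge\rho\Psi(\theta)-\varepsilon/4$ for all $\theta\in[0,\Theta]$. Put $K=\lceil\rho'CL\rceil$, and fix any policy.

*Step 1: crowded servers occur often.* Call server $i$ *crowded* at $t$ if, for each $l=1,\dots,K$, the $l$th most recent earlier task labelled $i$ exists and has age at most $l/(\rho'C)$.

Let $s_1<s_2<\cdots$ be the times of the tasks labelled $i$. Set $W_0=0$ and $W_n=n-\rho'Cs_n$. Call $n$ a *record* if $W_n$ exceeds all earlier values. The increments are at most $1$, so there are at least $W_n$ records among the first $n$ tasks. At a record $n>K$ we have $s_n-s_{n-l}<l/(\rho'C)$ for $1\le l\le K$, so the server is crowded.

Summing over servers, the expected number of tasks in $[0,T]$ that see a crowded server is at least $\lambda T-N\rho'CT-NK$. By PASTA,

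$$
\liminf_{T\to\infty}\frac1T\int_0^T\Pr\{\text{some server is crowded at }t\}\,dt\ge1-\rho'/\rho .
\tag{9}
$$

*Step 2: a crowded server has a large index.* The function $x\log(1+y(e^\theta-1)/x)$ is nondecreasing in both $x$ and $y$. Hence $\psi_\theta(u)$ is nonincreasing in $u$. Since $\psi_\theta\le\theta$, a crowded server satisfies

$$
\sum_{i(j)=i}\psi_\theta(u_j)\ge\sum_{l=1}^K\psi_\theta\Big(\frac l{\rho'C}\Big)\ge\rho'C\int_0^L\psi_\theta-\theta .
$$

Take a finite grid in $[0,\Theta]$, containing the endpoints, on whose gaps $\Psi$ increases by at most $\varepsilon/4$. Apply Lemma 3 at each positive grid point, with a sufficiently small fixed $\delta$ and $x=\delta C$. Each $\Lambda_i$ is nondecreasing in $\theta$. So for large $C$, outside an event of probability $O(Ne^{-\delta^2C})=o(1)$ uniformly in $t$, every crowded server satisfies

$$
\Lambda_i(\theta)\ge C(\rho\Psi(\theta)-\varepsilon),\qquad0\le\theta\le\Theta .
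\tag{10}
$$

*Step 3: a large index forces overflow.* Suppose (10) holds. If $\Lambda_i'(0)\ge(1+\varepsilon)C$, then $\sigma_i^2\le M_i$ and Chebyshev's inequality give $\Pr\{X_i(t)>C\mid\mathcal G_t\}\ge1/2$ for large $C$.

Otherwise, (8), (10) and convexity give $\theta\in(0,\Theta)$ with $\Lambda_i'(\theta)=(1+\varepsilon)C$. Tilt the conditional law by $e^{\theta X_i(t)}$. Then $X_i(t)$ is a sum of independent Bernoulli variables with total mean $(1+\varepsilon)C$. For large $C$, it lies in $(C,(1+2\varepsilon)C]$ with probability at least $1/2$. Undoing the tilt gives the lower bound $\frac12e^{\Lambda_i(\theta)-\theta(1+2\varepsilon)C}$. In both cases,

$$
\Pr\{X_i(t)>C\mid\mathcal G_t\}\ge\tfrac12e^{-C(\mathcal E+\varepsilon+2\varepsilon\Theta)} .
$$

Combine this with (9) and Lemma 2(b), using a window of length zero. Since $\log\lambda=o(C)$, the exponent is at most $\mathcal E+\varepsilon+2\varepsilon\Theta+o(1)$, uniformly over policies. Let $\varepsilon\downarrow0$. ∎

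### C. Matching Boundaries under Heavy Load

Define the *safety margin* $z_i$ of server $i$ as follows. If $M_i\le C$, it is the nonnegative root of $M_i+\sigma_iz+z^2=C$. Otherwise, $z_i=C-M_i<0$. The *largest-margin rule* forwards every task to a server maximizing $z_i$.

We use two classical bounds. Let $A$ be a sum of independent Bernoulli variables, and let $\sigma^2$ be its variance.

- *Bernstein's inequality:* for $x>0$, $\Pr\{A-\mathbb EA\ge x\}\le\exp(-x^2/(2\sigma^2+2x/3))$. In particular, $\Pr\{A-\mathbb EA\ge\sigma z+z^2\}\le e^{-z^2/2}$ for $z\ge0$.
- *Kolmogorov's lower bound* [18, Theorem 5.2.2]: for each $\eta>0$ there are $z_\eta,c_\eta>0$ such that $\Pr\{A-\mathbb EA>\sigma z\}\ge e^{-(1+\eta)z^2/2}$ whenever $z_\eta\le z\le c_\eta\sigma$.

**Theorem 3 (Amdahl law for stale status).** In the model of Section III and the regime (4),

$$
P^*_{\rm fail}=e^{o(\kappa)}\,\mathbb E\big[e^{-\kappa N_{\rm eff}(H(0))}\big],
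\tag{11}
$$

and the largest-margin rule attains this value. In particular, if $H_i\equiv h$, then

$$
\log P^*_{\rm fail}\sim-\frac{C(1-\rho)^2}{2}\cdot\frac{N}{1+(N-1)V(h)} .
\tag{12}
$$

Over lossless links of constant delay, the protocol of Theorem 1(b) attains (12) at message rate at most $2/C$.

*Proof.* Condition on $H$. Take $t>C$ large enough that $\lambda-1\le m\le\lambda$. All $o(1)$ terms below are uniform in $H$, such $t$, and the policy. Put $v_i=V(H_i(t))$ and

$$
b=\frac1N\sum_i\sqrt{v_i},\qquad c=\frac1{N^2}\sum_i(1-v_i),\qquad n=N_{\rm eff}(H(t))=\frac1{b^2+c},
$$
$$
d=(1-\rho)C,\qquad y=\frac{M-m}{Nd},\qquad\theta=\frac{(1-\rho)n}{N}.
$$

Here $y$ is the fraction of spare capacity taken by the predictable excess load. By (3), $n$ is bounded and $\theta\to0$. We shall use

$$
\theta Nd=2\kappa n,\qquad \tfrac12\theta^2NC=\frac{\kappa n^2}{N},\qquad \frac1N\sum_i(C-M_i)=d(1-y+o(1)).
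\tag{13}
$$

Define

$$
Z=\frac{\mathbb E[e^{\theta X(t)}\mid\mathcal G_t]}{\mathbb Ee^{\theta X(t)}}=\exp\{\Lambda(\theta)-m(e^\theta-1)\},
$$

so that $\mathbb EZ=1$. On $\mathcal R_t$, equations (5) and (13) give

$$
\log Z=\kappa\,(2ny-n^2c+o(1)).
\tag{14}
$$

Also on $\mathcal R_t$, the inequality $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$ and Jensen's inequality give

$$
\frac1N\sum_i\sigma_i=\sqrt C\,(b+o(1)).
\tag{15}
$$

*Step 1: under the largest-margin rule, $\mathcal R_t^c$ is negligible.* At any time $s$, the chosen server satisfies $M_I\le\max\{C,M/N\}$. Since $M=\mathbb E[X(s)\mid\mathcal G_s]$, Jensen's inequality transfers the Poisson Chernoff bound to $M$:

$$\Pr\{M>(1+\xi)NC\}\le e^{-\xi^2NC/3}.$$

Bernstein's inequality then gives $\Pr\{X_{I(s)}(s)>(1+2\xi)C\}\le2e^{-\xi^2C/5}$.

Call a task *reckless* if this last event holds when it lands. The expected number of reckless tasks alive at any given time is at most $2\lambda e^{-\xi^2C/5}$. For large $C$, if $X_i(s)>(1+3\xi)C$, the youngest task counted in $X_i(s)$ is reckless. A union bound over $\mathcal S$ shows that $\mathcal B_t^c$ is negligible. By Lemma 5, so is $\mathcal R_t^c$.

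*Step 2: achievability.* Write $z=\max\{z_I,0\}=\zeta\sqrt{2\kappa}$ and $q=\Pr\{X_I(t)\ge C\mid\mathcal G_t\}$. Bernstein's inequality gives $q\le e^{-\kappa\zeta^2}$. If $\zeta^2\ge n$, then $q\le e^{-\kappa n}$.

Suppose that $\zeta^2<n$ and $\mathcal R_t$ holds. Every server satisfies $C-M_i\le\sigma_iz+z^2$. Average over $i$ and use (13), (15) and $z^2/d=\zeta^2(1-\rho)=o(1)$. This gives $y\ge1-\zeta b-o(1)$. By (14) and $n(b^2+c)=1$,

$$
\frac{\log Z}{\kappa}+\zeta^2\ge2n(1-\zeta b)-n^2c+\zeta^2-o(1)=n+(\zeta-nb)^2-o(1).
$$

Thus $q\le(1+Z)e^{-\kappa(n-o(1))}$ throughout $\mathcal R_t$. Take expectations, use Step 1, and average over $H$. Lemma 2(a) gives the upper bound in (11).

*Step 3: a change of measure for the converse.* Now fix any policy. We will prove

$$
\Pr(\mathcal O_{t,C})\ge e^{-\kappa(n+o(1))}.
\tag{16}
$$

Define $Q$ by $dQ/dP=e^{\theta X(t)}/\mathbb Ee^{\theta X(t)}$. Its density on $\mathcal G_t$ is $Z$. Under $Q$, the variable $X(t)$ is Poisson with mean $me^\theta\le2NC$. Its conditional mean given $\mathcal G_t$ is $\Lambda'(\theta)$, whose variance is therefore at most $2NC$. Hence the event

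$$
\mathcal D=\{|\Lambda'(\theta)-me^\theta|\le2\sqrt{NC}\}\in\mathcal G_t
$$

has $Q(\mathcal D)\ge1/2$. On $\mathcal D$, convexity, (13) and $n\le N$ give

$$
\log Z\le\theta\Lambda'(\theta)-m(e^\theta-1)\le m(\theta e^\theta-e^\theta+1)+2\theta\sqrt{NC}\le\kappa(n+o(1)).
$$

Suppose $Q(\mathcal D\setminus\mathcal R_t)\ge1/4$. Then $\Pr(\mathcal R_t^c)\ge e^{-\kappa(n+o(1))}$. Lemma 5 gives the same bound for $\mathcal B_t^c$. Since $\mathcal B_t^c\subset\mathcal O_{t,C}$, this proves (16).

We may therefore assume $Q(\mathcal D\cap\mathcal R_t)\ge1/4$. On $\mathcal D\cap\mathcal R_t$, equation (5) yields

$$
M-m=\theta C\sum_i(1-v_i)+o(\theta NC)+O(\sqrt{NC}).
$$

Thus $y=nc+o(1)$, and (14) gives $\log Z=\kappa(n^2c+o(1))$. Consequently,

$$
\Pr(\mathcal D\cap\mathcal R_t)\ge e^{-\kappa(n^2c+o(1))}.
\tag{17}
$$

On the same event, (13) and $1-nc=nb^2$ give

$$
\frac1N\sum_i(C-M_i)=d\,(nb^2+o(1)).
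\tag{18}
$$

*Step 4: some server has too little margin.* Work on $\mathcal D\cap\mathcal R_t$. Call server $i$ *typical* if $\sigma_i^2\ge v_0C/2$. The fraction of other servers is at most $2\varepsilon_C/v_0=o(1)$.

Fix $\eta>0$ and put $z=\sqrt{2\kappa}\,(nb+\eta)$. Set $x_i=z\sigma_i$ for typical servers, and $x_i=-2\sqrt C$ for the others. By (15), the average of the $x_i$ is $d(nb^2+\eta b+o(1))$. Since $b\ge\sqrt{v_0}$, comparison with (18) shows that, for large $C$, some server has $C-M_i<x_i$.

If this server is not typical, Chebyshev's inequality gives $\Pr\{X_i(t)>C\mid\mathcal G_t\}\ge7/8$. If it is typical, then $z\to\infty$ and $z/\sigma_i=O(1-\rho)\to0$, so Kolmogorov's bound applies. In either case,

$$
\Pr\{X_i(t)>C\mid\mathcal G_t\}\ge e^{-\kappa(1+\eta)(nb+\eta)^2}.
$$

Multiply by (17) and let $\eta\downarrow0$. Since $n^2(b^2+c)=n$, we obtain (16).

Average (16) over $H$ and apply Lemma 2(b) with $L=C$. By (4), $\lambda(1+C)=e^{o(\kappa)}$. This proves the lower bound in (11), and (12) follows.

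*Step 5: sparse updates.* Let $H_i\equiv h$. By (5), uniformly in $N$ and $h$,

$$
\Psi_N(\vartheta)=\vartheta+\frac{\vartheta^2}2\Big(V(h)+\frac{1-V(h)}N\Big)+O(\vartheta^3)=\vartheta+\frac{\vartheta^2}{2n}+O(\vartheta^3).
$$

Use Theorem 1(b) with parameter $\vartheta=(1-\rho)n$ and $\delta=\sqrt{2\log C/C}$. Then $C[\vartheta-\rho\Psi_N(\vartheta)]=\kappa(n+o(1))$. The extra terms are $O(\sqrt{\kappa\log C})=o(\kappa)$. ∎

**Corollary 1.** Assume (4), and let the $H_i(0)$ be i.i.d. with a law that does not depend on $C$.

(a) If $N/\kappa\to\infty$, then
$$\log P^*_{\rm fail}\sim-\frac{\kappa}{\big(\mathbb E\sqrt{V(H_1(0))}\big)^{2}}.$$

(b) If $N=o(\kappa)$ and $H_1(0)$ is unbounded, then
$$\log P^*_{\rm fail}\sim-\frac{\kappa N}{1+(N-1)V(\infty)},$$
which is also the value with no status at all.

*Proof.* For (a), we have $c\le1/N\to0$. Hoeffding's inequality gives $\Pr\{|b-\mathbb Eb|>\eta\}\le2e^{-2N\eta^2}$ for each $\eta>0$. Since $N/\kappa\to\infty$ and $N_{\rm eff}$ is bounded, this event does not affect (11).

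For (b), $N_{\rm eff}$ is at least its no-status value. For any fixed $L$, all windows exceed $L$ with probability $\Pr\{H_1(0)>L\}^N=e^{-o(\kappa)}$. On that event, $N_{\rm eff}\le N/(1+(N-1)V(L))$. This bound tends to the no-status value as $L\to\infty$, uniformly in $N$. ∎

## VI. Numerical Illustration

The values below are evaluations of the formulas, not simulations. For exponential service,

$$
V(h)=\frac{1-e^{-2h}}2,\qquad \Psi(\theta)=k(e^{-h},\theta)+\int_0^hk(e^{-u},\theta)\,du .
$$

Table I lists $N_{\rm eff}$ for a common window $h$, measured in mean service times.

**Table I. Effective number of pooled servers in heavy load**

| $h$ | $N=10$ | $N=100$ | $N\to\infty$ |
|---|---|---|---|
| 0.01 | 9.18 | 50.5 | 101.0 |
| 0.1 | 5.51 | 10.0 | 11.0 |
| 1 | 2.04 | 2.28 | 2.31 |
| No status | 1.82 | 1.98 | 2.00 |

With a window of one tenth of a service time, a hundred servers have the failure exponent of about ten pooled servers. With a window of one service time, status adds little. For $N=1$, we have $N_{\rm eff}=1$ at every age.

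## VII. Discussion

The heavy-load law has three consequences for update design.

- *Staggered updates.* Consider periodic updates with fixed period $Y$ and constant total delay $h$. If the servers share one uniformly random phase, (11) is governed by the peak window $h+Y$. If their phases are independent and $N/\kappa\to\infty$, the effective pool size is $\big(Y^{-1}\int_0^Y\sqrt{V(h+s)}\,ds\big)^{-2}$. For exponential service, many servers and $h\ll Y\ll1$, the two pool sizes are about $1/Y$ and $9/(4Y)$, at the same message rate.
- *Delay versus update frequency.* Over lossless links of constant delay, a vanishing message rate attains the optimal exponent. More messages cannot improve it.
- *Random uplink delays.* Periodic updates with exponential delays, as in [1], give unbounded windows. If the windows are independent across servers and $N=o(\kappa)$, no fixed update frequency improves on the no-status exponent.

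The asymptotic results are logarithmic and do not identify prefactors. They do not cover bounded $\kappa$, random downlink delays, or several APs. For fixed $N$ and fixed $\rho$, Theorem 1 gives a guarantee, but we do not claim that its exponent is optimal.

## VIII. Conclusion

We have determined the optimal task-failure exponent of a status-driven loss system in two regimes: heavy load with workload-independent random ages, and fixed noncritical load with many servers and constant age. In heavy load, staleness enters only through the residual variance $V(h)$. This variance limits resource pooling in the same way that a serial fraction limits parallel speedup. The exact exponent for fixed $N$ and $\rho$, and the effect of random downlink delays, remain open.

## References

[1] J. Qi, C. Liu, R. Wang, J. Dong and Y. Yu, "Closed-form and boundary expressions for task-success probability in status-driven systems," arXiv:2507.17195, 2025.

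[2] R. D. Yates et al., "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[3] G. M. Amdahl, "Validity of the single processor approach to achieving large scale computing capabilities," *AFIPS Spring Joint Computer Conference*, 1967.

[4] J. Qi et al., "Update for decisions, not freshness: Goal-oriented status updating and selective offloading at the network edge," arXiv:2609.01082, 2026.

[5] A. Bond and S. I. Khilji, "Budgeted admission from timestamped capacity records in shared clusters," arXiv:2610.28392, 2026.

[6] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, 2019.

[7] M. Mitzenmacher, "How useful is old information?" *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, 2000.

[8] D. Lipshutz, "Open problem—Load balancing using delayed information," *Stochastic Systems*, vol. 9, 2019.

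[9] R. Atar and D. Lipshutz, "Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information," *Math. Oper. Res.*, vol. 46, 2021.

[10] S. He, Y. Yang and Y. Yu, "Randomized routing to remote queues," arXiv:2505.04942, 2025.

[11] D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia, "Delay, memory, and messaging tradeoffs in distributed service systems," *Stochastic Systems*, vol. 8, 2018.

[12] G. Mendelson and X. Kuang, "Load balancing using sparse communication," arXiv:2206.02410.

[13] N. G. Duffield and W. Whitt, "Control and recovery from rare congestion events in a large multi-server system," *Queueing Systems*, vol. 26, 1997.

[14] W. Whitt, "Dynamic staffing in a telephone call center aiming to immediately answer all calls," *Oper. Res. Lett.*, vol. 24, 1999.

[15] W. Whitt, "Heavy-traffic approximations for service systems with blocking," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

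[16] F. P. Kelly, "Effective bandwidths at multi-class queues," *Queueing Systems*, vol. 9, 1991.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[18] W. F. Stout, *Almost Sure Convergence*. Academic Press, 1974.
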